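# LazyFBO: Optimal Communication for Federated Bilevel Learning with Similar Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-level nonconvex federated learning, local computation makes the number of communication rounds proportional to the dissimilarity of the clients' Hessians. No comparable result has been available for federated bilevel optimization (FBO). In this paper, we give matching upper and lower bounds on the round complexity of nonconvex–strongly-convex FBO with similar clients. The upper bound is attained by LazyFBO, which corrects the drift of the three update directions of SimFBO and synchronizes only after the iterate has moved far enough. The bounds reveal an accuracy threshold that has no single-level counterpart. Above the threshold, Hessian similarity alone determines the number of rounds. Below it, the dissimilarity of the lower-level *third* derivatives enters, and no algorithm, randomized or not, can avoid this cost.

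## 1 Introduction

Hyperparameter tuning, data reweighting and representation learning over distributed data lead to the federated bilevel problem

$$
\min_{x}\ \Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_y G(x,y),\qquad F=\frac1n\sum_{i=1}^n f_i,\quad G=\frac1n\sum_{i=1}^n g_i. \tag{1}
$$

Client $i$ holds $f_i$ and $g_i$, and $g_i$ is strongly convex in $y$. FedNest [1] reaches $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ rounds. SimFBO [2] and FedBiOAcc [3] need only $\mathcal O(\epsilon^{-1})$ rounds, because an auxiliary variable turns every required direction into a plain average over clients.

In practice the clients' losses are often similar. For single-level problems whose Hessians differ by at most $\delta$, the optimal number of rounds is $\Theta(\delta\Delta/\epsilon)$, where $\Delta$ is the initial gap [4, 5]. This is the standard explanation of why local updates help. The corresponding question for (1) has remained open, for three reasons.

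- First, existing FBO round bounds do not vanish with the dissimilarity. The analysis of [2], for instance, uses local stepsizes so small that the clients barely move within a round.
- Second, $\Phi$ is not an average of local hyperobjectives, so the single-level theory does not apply. Since $\nabla\Phi$ already contains $\nabla^2G$, even the right notion of similarity is unclear.
- Third, the bilevel lower bounds of [6] count oracle calls. They do not constrain a method that computes as much as it likes between rounds.

### 1.1 Our Contributions

Let $\mu$ and $\kappa$ be the lower-level strong convexity and condition number. Let $r$ bound the auxiliary variable, and let $\ell$ be the smoothness constant of Assumption 2. Let $\delta_f$ and $\delta_g$ be the Hessian dissimilarities of the two levels, and let $\delta_3$ be the third-order dissimilarity of the lower level. Define

$$
\theta=\frac{\delta_g}{\mu},\qquad D_{\rm lo}=\delta_f+\ell\min\{\theta,\sqrt\theta\},\qquad D_{\rm hi}=D_{\rm lo}+r\delta_3,\qquad \epsilon_*=(\kappa r\delta_g)^2. \tag{2}
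$$

**Rounds that scale with dissimilarity.** After an $\epsilon$-independent warm start, LazyFBO needs $\mathcal O(\kappa^2D_{\rm hi}\Delta/\epsilon)$ rounds. When $\epsilon\gtrsim\epsilon_*$, it needs only $\mathcal O(\kappa^2D_{\rm lo}\Delta/\epsilon)$. To our knowledge, these are the first FBO bounds whose leading term vanishes with the dissimilarity.

**Matching lower bounds.** Under the parameter conditions of Theorem 2, both rates are optimal up to universal constants. This holds for all deterministic and all zero-respecting algorithms, whatever their local budget and message size.

**A limit of Hessian similarity.** When $\epsilon\lesssim\epsilon_*$, the term $r\delta_3$ is unavoidable even for randomized algorithms that exchange derivatives of every order. If only Hessians are similar, the complexity therefore jumps by a factor of order $1/\theta$ around $\epsilon_*$.

| Method | Oracle | Rounds | Scales with dissimilarity |
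|---|---|---|---|
| FedNest [1] | stochastic | $\mathcal O(\mathrm{poly}(\kappa)\,\epsilon^{-2})$ | no |
| SimFBO [2] | stochastic | $\mathcal O(\mathrm{poly}(\kappa)\,\epsilon^{-1})$ | no |
| FedBiOAcc [3] | stochastic | $\mathcal O(\kappa^{19/3}\epsilon^{-1})$ | no |
| [6, 7], one round per oracle call | exact | $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-1})$ | no |
| LazyFBO, any $\epsilon$ | exact | $\mathcal O(\kappa^2D_{\rm hi}\epsilon^{-1})$ | yes |
| LazyFBO, $\epsilon\gtrsim\epsilon_*$ | exact | $\mathcal O(\kappa^2D_{\rm lo}\epsilon^{-1})$ | yes |

*Table 1: Leading terms when $\Delta$ and the Lipschitz constants of the losses and their derivatives are of order one. In this normalization $\ell,r=\mathcal O(\kappa)$, so $\kappa^2D_{\rm hi}=\mathcal O(\kappa^{7/2})$ even without similarity.*

## 2 LazyFBO: A Drift-corrected Framework

### 2.1 Preliminary: Three Linear Directions

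Write $z=(x,y)$ and $w=(x,y,v)$. Following SimFBO [2], we associate with client $i$ the directions

$$
d_{y,i}(w)=\nabla_yg_i(z),\qquad d_{v,i}(w)=\nabla^2_{yy}g_i(z)v-\nabla_yf_i(z),\qquad d_{x,i}(w)=\nabla_xf_i(z)-\nabla^2_{xy}g_i(z)v .
$$

Let $d_y,d_v,d_x$ be their averages over clients. The equation $d_y=0$ gives $y^*(x)$, and $d_v=0$ gives $\hat v(z)=[\nabla^2_{yy}G(z)]^{-1}\nabla_yF(z)$. When both hold, $d_x=\nabla\Phi(x)$.

### 2.2 Corrected Local Updates

The directions are linear in $(f_i,g_i)$, so the difference between a global and a local direction depends only on $F-f_i$ and $G-g_i$. For similar clients this difference varies slowly, and one measurement of it stays useful for many steps.

**Synchronization.** To synchronize at $w$, the server sets the anchor $\bar w=w$ and collects the three directions from every client. It then sends client 1 the corrections

$$
c_\bullet=d_\bullet(\bar w)-d_{\bullet,1}(\bar w),\qquad \bullet\in\{y,v,x\}.
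$$

**Local step.** Suppose $\theta\le1/64$. Given $w$, define $\tilde y$ and $\tilde v$ by

$$
\nabla_yg_1(x,\tilde y)+c_y=0,\qquad d_{v,1}(z,\tilde v)+c_v=0 .
$$

Both equations are optimality conditions of strongly convex problems. With $\mathcal O(\sqrt\kappa)$ accelerated gradient steps, client 1 finds $y^+$ and $v'$ such that $\|y^+-\tilde y\|\le\|y-\tilde y\|/32$ and $\|v'-\tilde v\|\le\|v-\tilde v\|/32$. It then sets

$$
v^+=\mathcal P_r(v'),\qquad \hat d=d_{x,1}(w)+c_x,\qquad x^+=x-\frac{\hat d}{100\kappa^2\ell}, \tag{3}
$$

where $\mathcal P_r$ projects onto the ball of radius $r$. All three updates start from the same $w$, and none needs communication.

### 2.3 Updates for Weakly Similar Clients

When $\theta>1/64$, a step instead takes $\mathcal O(\sqrt\theta)$ rounds. The accelerated procedure of Lemma 2 returns $y^+$ and $v'$ that are 16 times closer to $y^*(x)$ and $\hat v(z)$ than $y$ and $v$ are. We then apply (3) with the exact direction $\hat d=d_x(w)$.

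### 2.4 Movement-triggered Synchronization

Let $\nu=\mu/\ell$. We measure movement and residuals by

$$
|w|_*=\kappa\|x\|+\|y\|+\nu\|v\|,\qquad S=\frac{\|\hat d\|}{\kappa\ell}+\|y^+-y\|+\nu\|v^+-v\| .
$$

With $B$ and $Y$ from Section 3.1 and $D$ from Theorem 1, set

$$
h=\frac{\sqrt\epsilon}{10^4\kappa\ell},\qquad \varrho=\frac{\ell h}{4D},\qquad J=\Big\lceil\log_2\Big(2+\frac{5\ell Y+B}{\sqrt{\ell\Delta}}\Big)\Big\rceil .
$$

> **Algorithm 1 (LazyFBO).**
> 1. Set $w=0$. Repeat $J$ times: synchronize at $w$, compute a step, and set $w\leftarrow(0,y^+,v^+)$.
> 2. Synchronize at $w$.
> 3. Compute a step $w\to w^+$. If $S\le1000h$, return $x$.
> 4. Set $w\leftarrow w^+$. If $|w-\bar w|_*>\varrho$, go to line 2. Otherwise go to line 3.

## 3 Main Result

### 3.1 Assumptions and Definitions

**Definition 1.** An output $x$ is $\epsilon$-accurate if $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon$.

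**Assumption 1.** Each $f_i$ is $C^1$. Each $g_i$ is $C^2$ and $\mu$-strongly convex in $y$. Moreover, $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le Y$.

**Assumption 2.** For each $i$, $\|\nabla_yf_i\|\le B$. The maps $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are Lipschitz with constants $\ell$, $L$ and $\ell/r$, where $r=B/\mu$. We write $\kappa=L/\mu$.

These are the usual conditions with two constants merged. If $\nabla f_i$ is $\ell_0$-Lipschitz and $\nabla^2g_i$ is $\rho$-Lipschitz, take $\ell=\max\{\ell_0,\rho r\}$. This constant plays the role of $L_R$ in [2].

**Assumption 3.** For each $i$, the maps $\nabla(f_i-F)$, $\nabla(g_i-G)$ and $\nabla^2(g_i-G)$ are Lipschitz with constants $\delta_f\ge0$, $\delta_g>0$ and $\delta_3\ge0$.

The value $\delta_3=2\ell/r$ is always valid, and choosing it amounts to assuming Hessian similarity only.

**Definition 2.** In one *round*, each client makes at most $K$ adaptive queries to its own functions, after which arbitrary messages are exchanged. A query $(z,z')$ returns $f_i(z)$, $g_i(z)$, $\nabla f_i(z)$, $\nabla g_i(z)$ and $\nabla^2g_i(z)z'$. The budget $K$ is arbitrary but does not depend on the dimension.

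An algorithm is *zero-respecting* if its queries and output are supported on coordinates that were nonzero in some previously available vector answer.

A synchronization takes at most two rounds. LazyFBO is both deterministic and zero-respecting.

### 3.2 Convergence and Complexity Analysis

Define the tracking errors and the Lyapunov function

$$
e_y=\|y-y^*(x)\|,\qquad e_v=\nu\|v-\hat v(z)\|,\qquad E=5e_y+e_v,\qquad \Psi(w)=\Phi(x)-\inf\Phi+\frac{\ell E^2}{25}.
$$

We call a step *$h$-accurate* if

$$
\|y^+-y^*(x)\|\le\frac{e_y}{16}+h,\qquad \nu\|v^+-\hat v(z)\|\le\frac{e_v}{16}+h,\qquad \|\hat d-d_x(w)\|\le\kappa\ell h. \tag{4}
$$

We first show that stale corrections suffice near the anchor.

**Proposition 1.** Under Assumptions 1–3, every step in line 3 is $h$-accurate, and every step in line 1 is $0$-accurate.

Next, an accurate step either certifies stationarity or decreases $\Psi$ in proportion to its length.

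**Proposition 2.** Under Assumptions 1 and 2, consider an $h$-accurate step. If $S\le1000h$, then $\|\nabla\Phi(x)\|^2\le\epsilon$. Otherwise,

$$
\Psi(w)-\Psi(w^+)\ \ge\ \frac{\ell S^2}{2000}\ \ge\ \frac{\ell h}{2}\,|w^+-w|_* .
$$

Hence the whole trajectory has length $\mathcal O(\Delta/(\ell h))$, and each triggered synchronization uses up length $\varrho$.

**Theorem 1.** Let Assumptions 1–3 hold. Take $D=D_{\rm lo}$ if $\epsilon\ge10^{10}\epsilon_*$, and $D=D_{\rm hi}$ otherwise. Then LazyFBO returns an $\epsilon$-accurate point within

$$
\mathcal O\Big(J\sqrt{1+\theta}+\frac{\kappa^2D\Delta}{\epsilon}\Big)
$$

rounds, each carrying $\mathcal O(1)$ vectors per client. If $\theta\le1/64$, each client makes $\mathcal O(\sqrt\kappa\,(J+\kappa^2\ell\Delta/\epsilon))$ queries in total.

### 3.3 Lower Bounds

In this subsection, $c>0$ is a small universal constant, the dimension is unrestricted, and

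$$
n\ge2,\qquad \kappa\ge8,\qquad \delta_g\le L,\qquad \max\{\delta_f,r\delta_3\}\le\ell,\qquad \ell\Delta\le B^2. \tag{5}
$$

The bounds on the dissimilarities hold automatically up to a factor of two. The last condition allows upper-level gradients of size $\sqrt{\ell\Delta}$, the natural scale for a nonnegative $\ell$-smooth loss of size $\Delta$. If it fails, the results below apply with $B^2/\ell$ in place of $\Delta$.

**Theorem 2.** Assume (5). Let $D=D_{\rm hi}$ if $\epsilon\le c\,\epsilon_*$, and $D=D_{\rm lo}$ otherwise. Suppose $\epsilon\le c\kappa^2\min\{D,\ell\}\Delta$. Every deterministic or zero-respecting algorithm that is $\epsilon$-accurate on all problems satisfying Assumptions 1–3 needs $\Omega(\kappa^2D\Delta/\epsilon)$ rounds.

Theorems 1 and 2 thus agree, apart from the warm start and a constant-factor window around $\epsilon_*$. The third-order term persists in a much stronger model.

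**Theorem 3.** Assume (5) and $\epsilon\le c\min\{\epsilon_*,\kappa^2r\delta_3\Delta\}$. Every randomized algorithm that is $\epsilon$-accurate on this class needs $\Omega(\kappa^2r\delta_3\Delta/\epsilon)$ rounds. This remains true if all $f_i$ are identical and each query returns every derivative that exists at the query point.

**Corollary 1.** Assume (5) and Hessian similarity only, with $\theta\le1$, $\delta_f=\theta\ell$, $B^2=\ell\Delta$ and $Y=0$. Put $\bar\epsilon=\epsilon/(\kappa^2\ell\Delta)$. For deterministic algorithms, the optimal number of rounds is

$$
\Theta(\theta/\bar\epsilon)\quad\text{if }\ 10^{10}\theta^2\le\bar\epsilon\le c\,\theta,\qquad\qquad \Theta(1/\bar\epsilon)\quad\text{if }\ \bar\epsilon\le c\,\theta^2 .
$$

The second statement also holds for randomized algorithms.

To see this, note that $\epsilon_*=\theta^2\kappa^2\ell\Delta$ and $J=\mathcal O(1)$. Apply Theorem 1 with $\delta_3=2\ell/r$, and Theorems 2 and 3 to the subclass $\delta_3=\ell/r$.

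The threshold has a simple cause. The matrix $\nabla^2(G-g_i)$ perturbs the hypergradient by about $\kappa r\delta_g=\sqrt{\epsilon_*}$. At low accuracy this perturbation can be ignored. At high accuracy it must be tracked, and its rate of change is governed by $\delta_3$.

## 4 Related Work

**Bilevel optimization.** Updating $x$, $y$ and an auxiliary vector together goes back to [8, 9]. Its federated forms, including the projection of $v$, appear in [2, 3]. First-order FBO methods were developed in [10, 11], and their leading round terms do not vanish with the dissimilarity. In the centralized setting, Chen, Ji and Zhang [6] prove an $\Omega(\kappa^{5/2}/\epsilon)$ oracle bound. We borrow their ideas of amplifying $x$ through the lower level and of nesting quadratic chains inside a nonconvex one.

**Federated learning under similarity.** Additive drift corrections come from DANE [12] and SCAFFOLD [13]; see [14] for recent sharp rates. Optimal round complexities are known for convex problems [15, 16], strongly monotone saddle problems [17] and nonconvex problems [4, 5]. Lemma 2 is a known type of result [16, 18], which we prove in the form we need. Communication triggered by the movement of a local model appears in [19].

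**Lower-bound techniques.** Alternating the links of a chain between clients is due to Arjevani and Shamir [15], and was used for nonconvex problems in [5]. Our gated chains and rotation arguments follow Carmon et al. [20]. The new ingredient is a chain whose client-specific part is bounded, together with three derivatives, independently of the chain length. This lets us hide it in a lower level with nearly identical Hessians.

## 5 Conclusion

We determined the round complexity of FBO with similar clients and showed that Hessian similarity controls it only down to the accuracy $\epsilon_*$. The upper bound assumes exact local oracles and full participation at synchronizations, and we did not optimize its constants. Tightness holds for the class of Assumption 2 under (5). Natural next steps are to separate the two constants merged in $\ell$, to treat $\ell\Delta\gg B^2$, and to allow client sampling.

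# Supplementary Material

## A Notations

Vector norms are Euclidean, and norms of higher derivatives are operator norms. The letter $C$ denotes a universal constant that may change from line to line. In Appendix C we write $\gamma=1/100$ and $M=\|\hat d\|/(\kappa\ell)$, so that $\kappa\|x^+-x\|=\gamma M$. A superscript $+$ denotes evaluation at $w^+$.

## B Proofs of Preliminary Lemmas

**Lemma 1.** Under Assumptions 1 and 2, $\|\hat v\|\le r$. The maps $y^*$, $\nu\hat v$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $2$ and $8\kappa^2\ell$. Moreover, $\|d_x(w)-\nabla\Phi(x)\|\le\kappa\ell E$.

*Proof.* Strong convexity gives $\|\hat v\|\le B/\mu$ and $\|\nabla y^*\|\le L/\mu$. For $\|v\|\le r$, both $d_v(\cdot,v)$ and $d_x(\cdot,v)$ are $2\ell$-Lipschitz. Therefore

$$
\mu\|\hat v(z)-\hat v(z')\|\le\|d_v(z,\hat v(z'))\|=\|d_v(z,\hat v(z'))-d_v(z',\hat v(z'))\|\le2\ell\|z-z'\| .
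$$

Since $d_x$ is $L$-Lipschitz in $v$, the map $z\mapsto d_x(z,\hat v(z))$ has Lipschitz constant at most $2\ell+2\kappa\ell\le4\kappa\ell$. Its value at $(x,y^*(x))$ is $\nabla\Phi(x)$. This gives the constant $4\kappa\ell(1+\kappa)\le8\kappa^2\ell$ for $\nabla\Phi$. It also gives $\|d_x(w)-\nabla\Phi(x)\|\le\kappa\ell e_v+4\kappa\ell e_y$. ∎

**Lemma 2.** Let $\varphi$ be the average of $L$-smooth, $\mu$-strongly convex client functions $\varphi_i$, with minimizer $u^*$. Suppose $\nabla(\varphi-\varphi_1)$ is $\delta_g$-Lipschitz. From any $u_0$, $\mathcal O(1+\sqrt\theta)$ rounds suffice to find a point within distance $\|u_0-u^*\|/16$ of $u^*$.

*Proof.* Put $\lambda=2\delta_g$, $\alpha_k=k/(2\lambda)$, $A_k=k(k+1)/(4\lambda)$ and $s_0=u_0$. For $k\ge1$, let $o_k=(A_{k-1}u_{k-1}+\alpha_ks_{k-1})/A_k$. Client 1 runs gradient descent from $o_k$ on

$$
\varphi_1(u)+\langle\nabla(\varphi-\varphi_1)(o_k),u\rangle+\tfrac\lambda2\|u-o_k\|^2 .
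$$

It stops at a point $u_k$ where the gradient has norm at most $\delta_g\|u_k-o_k\|$. By linear convergence, the number of steps is bounded in terms of $L/\delta_g$. Set $p_k=\nabla\varphi(u_k)$ and $s_k=s_{k-1}-\alpha_kp_k$. Each iteration takes $\mathcal O(1)$ rounds.

Similarity gives $\|p_k+\lambda(u_k-o_k)\|\le\lambda\|u_k-o_k\|$. Squaring yields $\langle p_k,u_k-o_k\rangle\le-\|p_k\|^2/(2\lambda)$. By convexity, the increment of $A_k(\varphi(u_k)-\varphi(u^*))+\frac12\|s_k-u^*\|^2$ is at most

$$
A_k\langle p_k,u_k-o_k\rangle+\tfrac12\alpha_k^2\|p_k\|^2\le\tfrac12\big(\alpha_k^2-A_k/\lambda\big)\|p_k\|^2\le0 .
$$

Thus $\|u_k-u^*\|^2\le8\theta k^{-2}\|u_0-u^*\|^2$, and $k=\lceil46\sqrt\theta\rceil$ suffices. ∎

## C Proof of Theorem 1

### C.1 Bounds of Client Drift (Proposition 1)

The projection $\mathcal P_r$ is nonexpansive and fixes $\hat v(z)$, so it is enough to verify (4) for $v'$.

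If $\theta>1/64$, apply Lemma 2 to the functions $g_i(x,\cdot)$ and to the quadratics with gradients $d_{v,i}(z,\cdot)$. This gives (4) with $h=0$.

Now let $\theta\le1/64$. At each step $|w-\bar w|_*\le\varrho$ and $\|v\|\le r$. Put $P_\bullet=d_\bullet-d_{\bullet,1}$. Then

$$
(P_x,-P_v)(w)=\nabla(F-f_1)(z)-\nabla^2(G-g_1)(z)\,(0,v).
$$

The matrix $\nabla^2(G-g_1)$ is $\delta_3$-Lipschitz and has norm at most $\delta_g$. Since $\delta_g/\nu=\ell\theta$, for $\bullet\in\{x,v\}$ we have

$$
\|P_\bullet(w)-P_\bullet(\bar w)\|\le(\delta_f+\ell\theta)\varrho+r\min\{\delta_3\varrho,2\delta_g\}\le\frac{\ell h}2. \tag{6}
$$

For the last inequality, if $D=D_{\rm hi}$, the middle expression is at most $D\varrho=\ell h/4$. If $\epsilon\ge10^{10}\epsilon_*$ and $D=D_{\rm lo}$, its first term equals $\ell h/4$, and $2r\delta_g\le\ell h/5$.

The third condition in (4) follows from (6). For the other two, evaluate the local equations at $y^*(x)$ and $\hat v(z)$, and use strong convexity:

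$$
\begin{aligned}
\mu\|\tilde y-y^*(x)\|&\le\|\nabla_y(G-g_1)(\bar z)-\nabla_y(G-g_1)(x,y^*(x))\|\le\delta_g(\varrho+e_y),\\
\mu\|\tilde v-\hat v(z)\|&\le\|P_v(\bar w)-P_v(z,\hat v(z))\|\le\tfrac{\ell h}{2}+\delta_g\|v-\hat v(z)\| .
\end{aligned}
$$

Since $\theta\varrho\le h/4$, these give $\|\tilde y-y^*(x)\|\le\theta e_y+h/2$ and $\nu\|\tilde v-\hat v(z)\|\le\theta e_v+h/2$. Consequently,

$$
\|y^+-y^*(x)\|\le\frac{33}{32}\Big(\frac{e_y}{64}+\frac h2\Big)+\frac{e_y}{32}\le\frac{e_y}{16}+h,
$$

and the same calculation applies to $v'$. In line 1 we have $w=\bar w$, so all terms involving $\varrho$ or $h$ vanish. ∎

### C.2 Descent in the Lyapunov Function (Proposition 2)

By (4) and the triangle inequality,

$$
\tfrac{15}{16}e_y-h\le\|y^+-y\|\le\tfrac{17}{16}e_y+h,\qquad \tfrac{15}{16}e_v-h\le\nu\|v^+-v\|\le\tfrac{17}{16}e_v+h. \tag{7}
$$

Lemma 1 and (4) give $\|\hat d-\nabla\Phi(x)\|\le\kappa\ell(E+h)$. The lower bounds in (7) imply $M+E\le6S+7h$. If $S\le1000h$, it follows that $\|\nabla\Phi(x)\|\le\kappa\ell(6S+8h)\le\sqrt\epsilon$.

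For the descent claim, Lemma 1, (4) and (7) give

$$
e_y^+\le\tfrac1{16}e_y+h+\gamma M,\qquad e_v^+\le\tfrac1{16}e_v+\tfrac{17}8e_y+3h+2\gamma M .
$$

Hence

$$
E^+\le\tfrac12E+8h+7\gamma M,\qquad (E^+)^2\le\tfrac12E^2+256h^2+196\gamma^2M^2. \tag{8}
$$

By the smoothness of $\Phi$,

$$
\Phi(x^+)-\Phi(x)\le-\gamma\ell\big[M^2-M(E+h)-4\gamma M^2\big]\le-\gamma\ell\big[(\tfrac12-4\gamma)M^2-E^2-h^2\big].
$$

Add $4\gamma\ell\big((E^+)^2-E^2\big)$ and use $\frac12-4\gamma-784\gamma^2\ge\frac13$. This gives

$$
\Psi(w)-\Psi(w^+)\ge\gamma\ell\big[\tfrac13M^2+E^2-1025h^2\big]\ge\gamma\ell\big[\tfrac14(M+E)^2-1025h^2\big].
$$

The upper bounds in (7) imply $S\le2(M+E+h)$. If $S>1000h$, then $M+E\ge0.499S$, and the last bracket is at least $S^2/20$. Since $|w^+-w|_*\le S$, the claim follows. ∎

### C.3 Counting Rounds

During the warm start, $x$ is fixed and the steps are $0$-accurate. The derivation of (8) then gives $E^+\le E/2$. Initially $E\le5Y+B/\ell$, so after $J$ steps $\ell E^2\le\Delta$ and $\Psi\le2\Delta$.

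By Proposition 2, the main loop makes $\mathcal O(1+\kappa^2\ell\Delta/\epsilon)$ steps. Its accepted steps have total length at most $4\Delta/(\ell h)$. The number of triggered synchronizations is therefore at most

$$
\frac{4\Delta}{\ell h\varrho}=\frac{16D\Delta}{(\ell h)^2}=\mathcal O\Big(\frac{\kappa^2D\Delta}\epsilon\Big).
$$

If $\theta\le1/64$, a step needs no communication and $\mathcal O(\sqrt\kappa)$ queries. Otherwise a step takes $\mathcal O(\sqrt\theta)$ rounds, and $\ell\sqrt\theta\le8D$. Adding the warm start proves Theorem 1. ∎

## D Proof of Theorem 2

### D.1 A Chain that Tolerates Saturation

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,2]$, $\psi=1$ on $[3,\infty)$ and $\psi'\le2$. Fix a smooth nonincreasing $b_1:\mathbb R\to[0,4]$ that is constant on $(-\infty,-2]$, vanishes on $[2,\infty)$, and has $b_1'=-1$ on $[-1,1]$. For $\eta\in(0,1]$, let

$$
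b(t)=\eta\,b_1(t/\eta),\qquad a(t)=17\int_0^t\psi\big(1+2|t'|/\eta\big)\big(1-\psi(t'-1)\big)\,dt' .
$$

Then $a\le68$, $a'\ge0$, and $a=0$ on $[-\eta/2,\eta/2]$. Also $a'(t)=17$ whenever $|t|\ge\eta$ and $t\le3$. For $u\in\mathbb R^T$, define

$$
A(u)=b(u_1)-\sum_{j=1}^Ta(u_j)+\sum_{j=1}^{T-1}\psi(u_{j+1})b(u_j),\qquad N_j(u)=\psi(u_j)b(u_{j+1})\quad(1\le j<T).
$$

For $k\in\{0,1\}$, let $N^{(k)}$ be the sum of the $N_j$ with $j\equiv k\pmod 2$. Given a smooth $\chi$ with $0\le\chi'\le1$ and $\chi(t)=t$ for $t\le4$, put

$$
H_\chi=A+\chi(N^{(0)})+\chi(N^{(1)}).
$$

**Lemma 3.** We have $H_\chi(0)-\inf H_\chi\le72T$. If $|u_T|<\eta$, then some index $j$ satisfies $u_j\le3$ and $\partial_jH_\chi(u)\le-1$.

*Proof.* The first claim follows from $H_\chi(0)\le4$ and $H_\chi\ge-68T$. For the second, let $\lambda_j=\chi'(N^{(j\bmod2)}(u))\in[0,1]$. Then

$$
\partial_jH_\chi=-a'(u_j)+\big[\lambda_{j-1}\psi(u_{j-1})+\psi(u_{j+1})\big]b'(u_j)+\psi'(u_j)\big[\lambda_jb(u_{j+1})+b(u_{j-1})\big].
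$$

Here $\lambda_0\psi(u_0)$ means $1$, and the other terms involving $u_0$ or $u_{T+1}$ are omitted. The middle term is nonpositive. The last term is at most $16$ and vanishes for $u_j\le2$.

Suppose no index has the claimed property. If $|u_j|\ge\eta$ and $u_j\le3$, then $\partial_jH_\chi\le-17+16$. So each coordinate is either *low* ($|u_j|<\eta$) or *high* ($u_j>3$). At a low coordinate,

$$
\partial_jH_\chi\le-\lambda_{j-1}\psi(u_{j-1})-\psi(u_{j+1}).
$$

Thus a low coordinate is never followed by a high one. Since $u_T$ is low, there is an $i$ with $0\le i<T$ such that exactly $u_1,\dots,u_i$ are high. Every $N_j$ with $j\ne i$ then vanishes, so $N^{(0)},N^{(1)}\le4$ and all $\lambda_j=1$. This gives $\partial_{i+1}H_\chi\le-1$, a contradiction. ∎

From now on, fix one such $\chi$ that is constant on $[5,\infty)$, and let $\Gamma_k=\chi(N^{(k)})$. We write $H_{\rm id}$ for the chain without saturation.

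**Lemma 4.** (i) The functions $A$, $N^{(k)}$ and $\hat H(u,q)=A(u)+\sum_{j<T}\psi(q_j/\eta)b(u_{j+1})$ have gradient norm at most $C\sqrt T$ and Hessian norm at most $C/\eta$.

(ii) For $\eta=1$, we have $0\le\Gamma_k\le5$, and the first three derivatives of $\Gamma_k$ have norm at most $C$.

*Proof.* Each summand involves at most two coordinates, and has gradient $\mathcal O(1)$ and Hessian $\mathcal O(1/\eta)$. Each coordinate occurs in $\mathcal O(1)$ summands. This proves (i).

For (ii), the summands of $N^{(k)}$ use disjoint pairs of coordinates, so its second and third derivatives are bounded by $C$. A nonnegative function with $C$-Lipschitz gradient satisfies $\|\nabla N^{(k)}\|^2\le2CN^{(k)}$. Hence $\nabla N^{(k)}$ is bounded by a universal constant wherever $N^{(k)}\le5$. Elsewhere all derivatives of $\chi$ vanish. The chain rule finishes the proof. ∎

### D.2 Three Hard Instances

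Split the clients into groups $0$ and $1$ of sizes $n_0,n_1\ge n/3$. Each instance has shared terms and one private term per group. A client in group $k$ holds the shared terms plus $n/n_k$ times the private term of that group. The global function is then the sum of the shared terms and both private terms. Each dissimilarity is at most three times the larger of the corresponding derivative bounds of the private terms.

In every instance $x\in\mathbb R^T$, the vector $y$ contains a block $u\in\mathbb R^T$, and the shared lower-level term is

$$
G_0(x,y)=\mu\|y\|^2-\tfrac L2\langle x,u\rangle .
$$

It is $2\mu$-strongly convex in $y$ and $\frac34L$-smooth. For a parameter $D_0\in(0,\ell]$, set

$$
\xi=\frac{24\sqrt\epsilon}\kappa,\qquad s=\frac{C_1\xi}{D_0},\qquad T=\Big\lfloor\frac{c_1D_0\Delta}{\xi^2}\Big\rfloor .
$$

We choose the universal constants in order: $C_1$ large, then $c_1$ small, then $c$ small. For any $\phi$ in Lemma 4(i), condition (5) shows that $\xi s\,\phi(\cdot/s)$ has

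$$
\text{gradient norm}\le C\sqrt{c_1}\,B,\qquad \text{Hessian norm}\le\frac{CD_0}{C_1\eta}. \tag{9}
$$

Each instance will satisfy $y^*(0)=0$ and

$$
\Phi(x)=\xi s\,H(\sigma x/s)\quad\text{for some }\sigma\ge\kappa/12\text{ and }H\in\{H_{\rm id},H_\chi\}. \tag{10}
$$

By Lemma 3, the initial gap is then at most $72T\xi s\le\Delta$. Moreover, $\|\nabla\Phi(x)\|\ge\xi\sigma\ge2\sqrt\epsilon$ whenever $x_T=0$.

**Instance I: upper-level dissimilarity.** Take $D_0=\delta_f$, $\eta=1$ and $y=u$. The lower level is $G_0$. The upper level has shared term $\xi sA(u/s)$ and private terms $\xi sN^{(k)}(u/s)$. Then $u^*=\kappa x/4$, which gives (10). Assumptions 2 and 3 follow from (9).

**Instance II: lower-level Hessian dissimilarity.** Let $m=\max\{1,\lfloor\sqrt{\theta/96}\rfloor\}$. Besides $u$, the vector $y$ has coordinates $q_{j,l}$ for $1\le j\le T$ and $1\le l\le m$. Write

$$
p_{j,0}=u_j/\sqrt m,\qquad p_{j,l}=q_{j,l}\quad(1\le l<m),\qquad p_{j,m}=q_{j,m}/\sqrt m .
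$$

Call $\frac{\delta_g}{48}(p_{j,l}-p_{j,l-1})^2$ *link* number $(j-1)m+l$. The private lower-level term of group $k$ is the sum of the links with parity $k$. These links are convex and use disjoint coordinates, so their sum has Hessian norm at most $\delta_g/12$ and zero third derivative. All lower-level assumptions follow.

To find $y^*$, fix $j$ and drop it from the notation. Put $m_0=m_m=m$, and $m_l=1$ for the other indices. Partial sums of the optimality conditions give

$$
p_{l-1}-p_l=\frac{48}\theta\sum_{i\ge l}m_ip_i\quad(1\le l\le m),\qquad 2\mu\sum_{i\ge0}m_ip_i=\frac L2\sqrt m\,x .
$$

The solution is linear in $x$. For $x>0$, backward recursion gives $p_0\ge\dots\ge p_m>0$ and $p_{l-1}\le(1+96m/\theta)p_l$. Since $\sum_im_i\le3m$, we obtain

$$
u_j^*=\sigma x_j,\qquad q_{j,m}^*=\eta u_j^*,\qquad\text{with}\quad \sigma\ge\frac\kappa{12},\quad 1\ge\eta\ge\Big(1+\frac{96m}\theta\Big)^{-m}.
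$$

We use this $\eta$ in the chain. If $\theta\ge96$, then $\eta\ge1/e$. Otherwise $\eta\ge\theta/(\theta+96)$. In both cases,

$$
\eta\ge\min\{\theta,1\}/97,\qquad m\eta=\Omega\big(\min\{\theta,\sqrt\theta\}\big). \tag{11}
$$

Take $D_0=\ell\eta$, and give every client the upper-level function $\xi s\,\hat H(u/s,q_{\cdot,m}/s)$. The upper-level assumptions follow from (9). Equation (10) holds because $\hat H(u,\eta u)=H_{\rm id}(u)$.

**Instance III: third-order dissimilarity.** Suppose $\epsilon\le c\,\epsilon_*$. Take $D_0=r\delta_3$, $\eta=1$, $\beta=2\xi/B$ and $y=(u,\zeta_0,\zeta_1)$ with scalars $\zeta_k$. Fix a smooth compactly supported $\tau$ with $\tau(t)=t$ on $[-1,1]$. Every client has the upper-level function

$$
f=\xi sA(u/s)+\tfrac B2(\zeta_0+\zeta_1),
$$

which satisfies Assumption 2 by (9). The private lower-level terms are

$$
Q_k=\mu s^2\big[\beta^2\Gamma_k(u/s)^2-2\beta\,\tau(\zeta_k/s)\,\Gamma_k(u/s)\big].
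$$

From $\epsilon\le c\kappa^2\ell\Delta\le c\kappa^2B^2$ we get $\beta\le48\sqrt c$. From $\epsilon\le c\,\epsilon_*$ we get $\mu\beta\le48\sqrt c\,\delta_g$. Lemma 4(ii) therefore gives

$$
\|\nabla^2Q_k\|\le C\mu\beta\le\tfrac13\min\{\mu,\delta_g\},\qquad \|\nabla^3Q_k\|\le\frac{C\mu\beta}s=\frac{2C\delta_3}{C_1}\le\frac{\delta_3}3 .
$$

Since $\delta_3\le\ell/r$, all lower-level assumptions hold.

Consider the point $u=\kappa x/4$, $\zeta_k=s\beta\,\Gamma_k(u/s)$. As $5\beta\le1$, we have $\tau(\zeta_k/s)=\beta\Gamma_k$ and $\tau'(\zeta_k/s)=1$ there. Hence $\nabla_uQ_k=0$ and $\partial_{\zeta_k}Q_k=-2\mu\zeta_k$. So $\nabla_yG=0$, and this point is $y^*(x)$. Substituting it into $f$ gives (10) with $H=H_\chi$.

### D.3 One Link per Round

In Instances I and III, put $m=1$ and call $N_j$ link number $j$. In every instance, link $t$ belongs to group $t\bmod2$. Give $x_j$ and $u_j$ the *level* $(j-1)m$. Give $q_{j,l}$ the level $(j-1)m+l$, and $\zeta_0,\zeta_1$ the level $0$. Link $t$ then joins levels $t-1$ and $t$. Let $\mathcal V_t$ be the span of the coordinates of level at most $t$.

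**Lemma 5.** Let $t\ge0$, and let client $i$ belong to a group $k\not\equiv t+1\pmod2$. For $z,z'\in\mathcal V_t$, the vectors $\nabla f_i(z)$, $\nabla g_i(z)$ and $\nabla^2g_i(z)z'$ lie in $\mathcal V_t$.

*Proof.* We check each type of term.

- $G_0$ couples only coordinates of equal level.
- The term $b(u_1)$ and the variables $\zeta_k$ involve only level $0$, and $a'(0)=0$.
- If $u_{j+1}$ has level above $t$, the shared terms $\psi(u_{j+1})b(u_j)$ and $\psi(q_{j,m}/\eta)b(u_{j+1})$ vanish near $z$. Otherwise they involve only levels at most $t$.
- Links numbered at most $t$ involve only levels at most $t$.
- Links numbered at least $t+2$ have zero gradient on $\mathcal V_t$.

The client does not hold link $t+1$, so the chain rule proves the claim for gradients. Differentiating along $z'$ proves it for Hessian-vector products. ∎

**Zero-respecting algorithms.** Suppose all vector answers before round $t+1$ lie in $\mathcal V_t$. By Lemma 5, one group stays in $\mathcal V_t$ during that round, and the other stays in $\mathcal V_{t+1}$. After $R<(T-1)m$ rounds, the output therefore has $x_T=0$ and is not $\epsilon$-accurate.

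**Deterministic algorithms.** Write $g_i=\mu\|y\|^2+g_i^\circ$. Let $W=\mathrm{diag}(W_x,W_y)$ have orthonormal columns in a sufficiently large dimension. The functions $f_i(W^\top z)$ and $\mu\|y\|^2+g_i^\circ(W^\top z)$ satisfy the same assumptions, and their hyperobjective is $\Phi(W_x^\top x)$.

We choose the columns of $W$ while running the algorithm, starting with those of level $0$. In round $t+1$, proceed as follows.

1. Run the group that does not hold link $t+1$.
2. Choose the columns of level $t+1$ orthogonal to all previous columns and query vectors.
3. Run the other group.

At the end, choose the remaining columns orthogonal to all queries and to the output. By Lemma 5, every answer depends only on columns already chosen, so the construction is consistent. If $R<(T-1)m$, the output satisfies $(W_x^\top x)_T=0$ and is not $\epsilon$-accurate.

**Conclusion.** Use the instance that corresponds to the largest summand of $D$. For Instances I and III, $D_0\ge D/3$. For Instance II, (11) gives $D_0=\Omega(\min\{D,\ell\})$ and $mD_0=\Omega(D)$. The hypothesis on $\epsilon$ ensures $T\ge2$. Hence $(T-1)m=\Omega(\kappa^2D\Delta/\epsilon)$. ∎

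## E Proof of Theorem 3

We rotate Instance III at random and truncate large queries. Let $x,u\in\mathbb R^d$, and let $U\in\mathbb R^{d\times T}$ be a uniformly random matrix with orthonormal columns $U_j$. Put $R_0=C_2\sqrt T$ for a large universal $C_2$, chosen before $C_1$. Fix a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define

$$
\pi(u)=\phi\big(\|u\|^2/R_0^2\big)\,u,\qquad \Lambda(u)=\frac16\int_0^{\|u\|}\min\{t,R_0\}\,dt .
$$

Then $\|\pi\|\le2R_0$, and the $i$-th derivative of $\pi$ has norm at most $CR_0^{1-i}$ for $i=1,2,3$.

In Instance III, replace $A$ by $A(U^\top\pi(\cdot))+\Lambda$, and $\Gamma_k$ by $\Gamma_k(U^\top\pi(\cdot))$. The first function has a gradient that is bounded by $C\sqrt T$ and $C$-Lipschitz. The second still satisfies Lemma 4(ii). Also $\Lambda\ge0=\Lambda(0)$, so the bound on the gap is unchanged. The verification of Instance III therefore applies as before, and

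$$
\Phi(x)=\xi s\,\widetilde H\big(\kappa x/(4s)\big),\qquad \widetilde H(u)=H_\chi(U^\top\pi(u))+\Lambda(u).
$$

**Large gradients.** Suppose $|\langle U_T,\pi(u)\rangle|<1$. If $\|u\|\ge R_0$, then $\|\nabla\widetilde H(u)\|\ge R_0/6-C\sqrt T\ge1$, where this $C$ does not depend on $C_2$. If $\|u\|<R_0$, then $\pi$ is the identity near $u$, and Lemma 3 gives an index $j$ with

$$
\langle U_j,\nabla\widetilde H(u)\rangle=\partial_jH_\chi(U^\top u)+\tfrac16\langle U_j,u\rangle\le-\tfrac12 .
$$

In both cases, the corresponding $x$ satisfies $\|\nabla\Phi(x)\|\ge\xi\kappa/8=3\sqrt\epsilon$.

**Slow discovery.** Fix the algorithm's random seed, and suppose $R<T-1$. Let $U^{[t]}$ be $U$ with the columns $j\ge t+2$ set to zero. Consider a modified execution. In round $t+1$, the group that does not hold link $t+1$ is answered using $U^{[t]}$, and the other group using $U^{[t+1]}$.

In this execution, each query is determined by the columns retained for it. Conditionally on those columns, each removed column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. For the $u$-block of the query, the spherical cap bound gives

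$$
\mathbb P\big(|\langle U_j,\pi(u/s)\rangle|\ge\tfrac12\big)\le2\exp\Big(-\frac{d-T}{32R_0^2}\Big).
$$

The output $x$ depends only on $U_1,\dots,U_{R+1}$, so the same bound holds for $j=T$ and $u=\kappa x/4$. There are at most $nKRT+1$ such events. For large $d$, none of them occurs with probability at least $1/2$.

Suppose none occurs. Both $a$ and $\psi$ vanish on $[-\frac12,\frac12]$. Hence, near each query point, the querying client's truncated functions coincide with its true functions. By induction over the queries, the modified and true executions are identical. Their output then satisfies $\|\nabla\Phi(x)\|^2\ge9\epsilon$.

Averaging over the seed, there is a fixed $U$ for which $\mathbb E\|\nabla\Phi(x)\|^2\ge9\epsilon/2$. An $\epsilon$-accurate algorithm therefore needs at least $T-1=\Omega(\kappa^2r\delta_3\Delta/\epsilon)$ rounds. ∎
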